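# Saddle Points and the Well-Posedness of Output Least Squares Estimation of a Smooth Diffusion Coefficient

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The purpose of this paper is to decide when the estimation problem

$$(P)_z\qquad \text{minimize } |u(a)-z|_Z^2\ \text{ over } a\in Q_{ad}$$

is well-posed for observations $z$ which lie near a given state but need not be reproducible by the model. Here $u=u(a)$ solves

$$-\operatorname{div}(a\nabla u)=f\ \text{ in }\Omega\subset\mathbf R^n,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

the domain $\Omega$ is smooth and bounded, the source $f$ is smooth and positive, $Z$ is $L^2$ or $H^1_0$, and

$$Q_{ad}=\{a\in H^s:\ a\ge\nu,\ |a|_{H^s}\le\gamma\}.$$

Solving $(P)_z$ means projecting $z$ onto the attainable set $V=\{u(a):a\in Q_{ad}\}$. Since $V$ is compact, almost any error moves the observation out of $V$. Identifiability of $a$ then says nothing about uniqueness of the minimizer.

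Colonius and Kunisch [CK3] proved stability of the unregularized problem, with a different admissible set, for $n=1$ and observations in $H^1$ or $H^2$. They reported that their method does not reach observations in $L^2$. For $n=2,3$ they added a regularization term whose weight must exceed a multiple of $\operatorname{dist}(z,V)^2$. This leaves open whether such a term is really needed.

We show that the answer is determined by the saddle points of the state. Let $a^0$ be a smooth coefficient at which neither constraint is active, let $u^0=u(a^0)$, and let $s$ be sufficiently large, depending on $\Omega$, $f$ and $a^0$. Denote by $\mu_1\ge\dots\ge\mu_n$ the eigenvalues of the Hessian of $u^0$. *For $n=2$, problem $(P)_z$ is well-posed for all $z$ near $u^0$ if and only if*

$$2\mu_1+\mu_2<0\quad\text{at every critical point of }u^0. \tag{1.2}$$

Thus at each saddle the state must curve downward more than twice as strongly as it curves upward. No genericity assumption is made. If (1.2) holds, the minimizer is unique, there are no other stationary points of small cost, and the fitted state depends Lipschitz continuously on $z$. All of this is uniform in a small regularization parameter, which may be zero. If (1.2) fails, observations arbitrarily close to $u^0$ have more than one global minimizer, however large $s$ is.

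For $n\ge3$ the left side of (1.2) is replaced by

$$\Theta=\sum_{i=1}^n\min\{\mu_1+\mu_i,\ 2(\mu_1+\mu_i)\}. \tag{1.3}$$

In this case we prove the equivalence when the critical points are nondegenerate and no gradient trajectory joins two saddles.

The results are stated in section 2. Their proofs rest on the question whether the midpoint of two states is attainable up to a quadratic error. This leads to a transport equation along $\nabla u$ for a correction of the coefficient. If the two coefficients differ at frequency $\lambda$, the roundness of the $H^s$-ball leaves room for a correction of frequency up to $\lambda^2$. A saddle compresses the correction and damps it at the same time, and $\Theta$ measures what is left when frequency $\lambda^2$ is reached. In section 3 we construct the correction, and in section 4 we deduce stability. In section 5 we show that no correction exists if $\Theta>0$, and we settle the case $\Theta=0$ by perturbation.

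The closest earlier investigations are [CK1–CK3] and the geometric theory of Chavent [C], which was applied to $H^1$-observations in one and two dimensions in [ChK1, ChK2]. The estimates in [Ri, IK, BCDPW] compare two attainable states. The convergence rates in [NGW, JZ] apply to any minimizer and do not assert its uniqueness. In [LCH] the Hessian at a single nondegenerate extremum is shown to govern statistical rates for linear functionals of $a$, and [Br] studies the homogeneous transport equation near a saddle. We know of no earlier necessary and sufficient condition for well-posedness of $(P)_z$.

Three ideas are borrowed. Correcting a midpoint within the room provided by a Hilbert ball is the idea of Polyak's convexity principle [P], which requires a surjective derivative. Smoothing is used against the loss of derivatives as in [M]. Lemma 3.3 is an instance of Yomdin's reparametrization method [Y].

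**Notation.** Function spaces are taken over $\Omega$, $H^{-i}$ is the dual of $H^i_0$, and $|\cdot|_\infty$ is the supremum norm. We put $\ell=0$ if $Z=L^2$ and $\ell=1$ if $Z=H^1_0$, the latter normed by $|\nabla\cdot|_{L^2}$. The operators $\Delta$ and $A(a)=-\operatorname{div}(a\nabla\,\cdot)$ are inverted with zero boundary values. The letters $c,C$ denote positive constants which may change from line to line.

## 2. A Criterion for Output Least Squares Stability

Throughout, $\Omega$ is a bounded domain with $C^\infty$ boundary, $f$ and $a^0$ are smooth and positive on $\bar\Omega$, $s>n/2+1$ is an integer, and the constants $\nu,\gamma$ satisfy

$$0<\nu<\min a^0,\qquad |a^0|_{H^s}<\gamma. \tag{2.1}$$

As in [CK3] we allow regularization by a seminorm. With $N(a)=|a|_{H^s}^2-|a|_{L^2}^2$ and $\beta\ge0$, consider

$$(P)_z^\beta\qquad\text{minimize } F(a)=|u(a)-z|_Z^2+\beta N(a)\ \text{ over }a\in Q_{ad}.$$

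A solution always means a global minimizer. One exists because $Q_{ad}$ is weakly compact. We call $a\in Q_{ad}$ stationary if $F'(a)(\tilde a-a)\ge0$ for all $\tilde a\in Q_{ad}$.

**Definition 2.1** The problem is *uniformly OLS-stable at $a^0$* if there is $\delta>0$ such that the following hold whenever $|z-u^0|_Z\le\delta$, $|\tilde z-u^0|_Z\le\delta$ and $0\le\beta\le\delta^2/\gamma^2$.

(i) $(P)_z^\beta$ has exactly one solution $a_z^\beta$.

(ii) There is no other stationary point with $F(a)\le4\delta^2$.

(iii) $|u(a_z^\beta)-u(a_{\tilde z}^\beta)|_Z^2+\beta|a_z^\beta-a_{\tilde z}^\beta|_{H^s}^2\le16|z-\tilde z|_Z^2$.

By Hopf's lemma the critical points of $u^0$ form a compact subset of $\Omega$. At each of them $\Delta u^0=-f/a^0<0$, so a nondegenerate critical point is a maximum or a saddle. We use two alternative assumptions.

**(H1)** $\Delta u^0+(n-1)\mu_1<0$ at every critical point of $u^0$.

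**(H2)** Every critical point of $u^0$ is nondegenerate and satisfies $\Theta<0$, and no trajectory of $\nabla u^0$ joins two saddles.

**Theorem 2.2** *Assume (H1) or (H2). There is $s_0=s_0(\Omega,f,a^0)$ such that the problem is uniformly OLS-stable at $a^0$ for all $s\ge s_0$ and all $\nu,\gamma$ satisfying (2.1).*

**Theorem 2.3** *Let $n\ge2$ and $s\ge2n+6$, and suppose that $u^0$ has a nondegenerate critical point with $\Theta\ge0$. Then every neighborhood of $u^0$ in $Z$ contains an observation $z$ for which $(P)_z$ has at least two solutions.*

**Corollary 2.4** *Let $n=2$, or let the critical points of $u^0$ be nondegenerate with no trajectory of $\nabla u^0$ joining two saddles. For all sufficiently large $s$ the following are equivalent:*

*(a) $(P)_z$ has a unique solution for every $z$ near $u^0$;*

*(b) the problem is uniformly OLS-stable at $a^0$;*

*(c) $\Theta<0$ at every critical point of $u^0$.*

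*For $n=2$, condition (c) is (1.2).*

**Example 2.5** On the unit disc take $a^0=1$, $0\le\tau<2$ and

$$f=4-2\tau+\tau(14x_1^2+2x_2^2),\qquad u^0=(1-|x|^2)(1+\tau x_1^2).$$

The origin is a critical point with $\mu_1=2\tau-2$ and $\mu_2=-2$. Any other critical point is a maximum. For large $s$ the problem is therefore well-posed near $u^0$ if $\tau<3/2$, and uniqueness fails if $\tau\ge3/2$.

**Remark 2.6** Let $h=a_z^\beta-a_{\tilde z}^\beta$. By (2.2)–(2.4) below and interpolation, property (iii) gives

$$|\Delta^{-1}\operatorname{div}(h\nabla u(a^\beta_z))|_Z\le C|z-\tilde z|_Z,\qquad |h|_{H^i}\le C|z-\tilde z|_Z^{(1-\frac is)\frac{s-1}{s+1-\ell}}\quad(0\le i<s),$$

with $C$ independent of $\beta$. The first estimate is Lipschitz stability in a problem-dependent weak norm of the kind sought in [CK3]. For $n=1$, (H1) always holds. Our results do not cover the value $s=2$ used in [CK3]. For $n\ge3$ they leave some states with degenerate critical points or saddle connections undecided.

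We collect some facts for later use. Elliptic regularity and duality give, uniformly in $a\in Q_{ad}$,

$$|A(a)^{-1}y|_{H^{i+1}}\le C|y|_{H^{i-1}}\ \ (0\le i\le s),\qquad c|\Delta^{-1}y|_Z\le|A(a)^{-1}y|_Z\le C|\Delta^{-1}y|_Z. \tag{2.2}$$

For $a_1,a_2\in Q_{ad}$ with states $u_1,u_2$ we always write

$$h=a_2-a_1,\quad w=u_2-u_1,\quad \bar a=\tfrac12(a_1+a_2),\quad \bar u=\tfrac12(u_1+u_2),\quad g=\tfrac14\operatorname{div}(h\nabla w).$$

Subtracting the two state equations gives

$$A(a_2)w=\operatorname{div}(h\nabla u_1). \tag{2.3}$$

Together with (2.2) and Lemma 2.7 below this implies

$$|w|_{H^{s+1}}\le C|h|_{H^s},\qquad |h|_{L^2}\le C|w|_{H^2}. \tag{2.4}$$

In particular $a\mapsto u(a)$ is injective. Averaging the state equations gives $A(\bar a)\bar u=f+g$. Hence, whenever $a_*=\bar a+k\in Q_{ad}$,

$$A(a_*)\big(u(a_*)-\bar u\big)=\operatorname{div}(k\nabla\bar u)-g. \tag{2.5}$$

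The next estimate is of a known type, compare [IK, BCDPW].

**Lemma 2.7** *Let $v\in C^2(\bar\Omega)$ vanish on $\partial\Omega$ and satisfy $A(a)v\ge f/2$ for some $a\in Q_{ad}$. Then $|k|_{L^2}\le C|\operatorname{div}(k\nabla v)|_{L^2}$ for all $k\in H^1$.*

**Proof of Lemma 2.7** The outer normal derivative $\partial_nv$ is nonpositive by the maximum principle. With $y=k/a$,

$$\int_\Omega y\operatorname{div}(k\nabla v)=-\frac12\int_\Omega y^2A(a)v+\frac12\int_{\partial\Omega}y^2a\,\partial_nv\le-\frac14\int_\Omega fy^2 .$$

The Cauchy–Schwarz inequality gives the claim. □

**Proof of Corollary 2.4** Let $n=2$. If $\mu_1\le0$ at a critical point, then both $\Theta$ and $2\mu_1+\mu_2$ are negative there. If $\mu_1>0$, the point is nondegenerate and $\Theta=2(2\mu_1+\mu_2)$. Thus (c), (1.2) and (H1) coincide in the plane. In both cases of the corollary, Theorem 2.2 now gives (c) ⇒ (b) and Theorem 2.3 gives (a) ⇒ (c). Finally (b) contains (a). □

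## 3. Approximate Solutions of the Transport Equation

By (2.5) we have to solve $\operatorname{div}(k\nabla v)=g$ for $v$ near $u^0$. In the presence of saddles the exact solution is in general not smooth. The following substitute is the main step towards Theorem 2.2. The proofs follow the statements of this section.

**Proposition 3.1** *Assume (H1) or (H2). There exist $\sigma\in(0,\frac14)$, an integer $m\ge(n+6)/\sigma$ and a $C^{m+2}(\bar\Omega)$-neighborhood $\mathcal U$ of $u^0$ with the following property. Let $s\ge m$, let $v\in\mathcal U$ vanish on $\partial\Omega$, let $\lambda\ge1$, and suppose that*

$$|g|_{W^{i,1}}\le\lambda^i\qquad(0\le i\le m+n). \tag{3.1}$$

*Then there is $k\in H^s$ such that, with $C$ independent of $v,\lambda,g$,*

$$|k|_{H^s}\le C\lambda^{(2-\sigma)s},\qquad |\Delta^{-1}(\operatorname{div}(k\nabla v)-g)|_Z\le C\lambda^{2\ell-4}. \tag{3.2}$$

Fix a linear extension operator which is bounded in all $C^i$ and Sobolev norms and produces functions supported in a fixed cube. Let $b$ be smooth and positive on $\mathbf R^n$, put $X=b\nabla v$, and let $\phi_t$ be the flow of $X$. If $v$ vanishes on $\partial\Omega$ and is close to $u^0$, then $X$ points inward on $\partial\Omega$. Thus $\phi_t(\bar\Omega)\subset\bar\Omega$ for $t\ge0$. For functions $y$ on $\Omega$ define

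$$J_t=\det D\phi_t=\exp\int_0^t(\operatorname{div}X)\circ\phi_\tau\,d\tau,\qquad S_ty=J_t\,(y\circ\phi_t),\qquad R_ty=-\int_0^tS_\tau y\,d\tau .$$

Then $S_t$ is a semigroup, $|S_ty|_{L^2}^2\le|J_t|_\infty|y|_{L^2}^2$, and

$$\operatorname{div}(X\,R_ty)=R_t\operatorname{div}(Xy)=y-S_ty\qquad(y\in H^1). \tag{3.3}$$

In this section $b$ and a number $\kappa>0$ are chosen so that

$$b\mu_1\le1,\qquad b\,\Delta u^0<-\kappa\qquad\text{at all critical points.} \tag{3.4}$$

Under (H1) pick $\alpha>0$ with $(n-1)\alpha<1$ and $\mu_1\le\alpha|\Delta u^0|$ on the critical set. Then $b=a^0/(\alpha f)$ satisfies (3.4) with some $\kappa>n-1$. Under (H2) take any $b$ with $b\mu_1=1$ at every saddle.

**Lemma 3.2** *Let $\sigma>0$ and $m\ge1$. Uniformly for $v$ close to $u^0$ in $C^{m+2}$ and $t\ge0$,*

$$|J_t|_\infty\le Ce^{-\kappa t},\qquad |R_ty|_{H^m}\le Ce^{m(1+\sigma)t}|y|_{H^m}.$$

**Lemma 3.3** *Let $\sigma>0$ and let $m$ be sufficiently large. Uniformly for $|v-u^0|_{C^{m+2}}\le1$, $t\ge0$ and balls $D$ of radius $r\le1$,*

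$$\int_{\Omega\cap\phi_t^{-1}(D)}|D\phi_t|\,dx\le Ce^{\sigma t}r^{1-\sigma}.$$

At a saddle we use orthonormal coordinates which diagonalize the Hessian. Put $\omega_i=\mu_i/\mu_1$ and $B=\operatorname{diag}(\omega_1,\dots,\omega_n)$. Let $p$ be the number of indices with $\omega_i>-1$, and let $\omega'=\omega_1+\dots+\omega_p$. Then

$$\Theta/\mu_1=2n-p+2\operatorname{tr}B-\omega'. \tag{3.5}$$

Write $x=(x',x'')\in\mathbf R^p\times\mathbf R^{n-p}$, where $x''$ is absent if $p=n$.

**Lemma 3.4** *Let $0<\vartheta\le1$. Let $\psi_t$ be the flow of a $C^1$ field $Y$ on $\mathbf R^n$ with $|DY-B|\le\varepsilon$, where $\varepsilon$ is small depending on $B$ and $\vartheta$.*

*(i) If the difference $d$ of two trajectories satisfies $|d''|\le\vartheta|d'|$ at some time, then it does so at all later times, and from then on $e^{-(\omega_p-2\varepsilon)t}|d'(t)|$ is nondecreasing.*

*(ii) For fixed $x''$ and $t\ge0$, the map $x'\mapsto\psi_t(x',x'')'$ is a diffeomorphism of $\mathbf R^p$. Its Jacobian determinant lies between $e^{(\omega'-2n\varepsilon)t}$ and $e^{(\omega'+2n\varepsilon)t}$.*

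Suppose $b\mu_1=1$ at a saddle $x_*$. On a sufficiently small ball about $x_*$, and for $v$ close to $u^0$ in $C^2$, the field $X$ agrees with such a field $Y$. To obtain $Y$, cut off the difference between $X$ and $X(x_*)+B(x-x_*)$ on the doubled ball.

**Proof of Lemma 3.2** By (3.4) there is a neighborhood of the critical set of $u^0$ on which the symmetric part of $DX$ is at most $1+\sigma$ and $\operatorname{div}X\le-\kappa$. On the rest of $\bar\Omega$ we have $|\nabla v|\ge c$. Since $v$ increases along trajectories at the rate $b|\nabla v|^2$, the total time spent there is bounded. This proves the bound on $J_t$. It also bounds the propagator of the variational equation from time $\tau$ to time $t$ by $Ce^{(1+\sigma)(t-\tau)}$.

For $i\ge2$, $D^i\phi_t$ solves the variational equation with a forcing term made of products of lower derivatives whose orders add up to $i$. Induction gives

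$$|D^i\phi_t|+|D^i\log J_t|\le Ce^{i(1+\sigma)t}\qquad(1\le i\le m).$$

Hence $|D^iS_ty|\le Ce^{i(1+\sigma)t}\sum_{j\le i}S_t|D^jy|$ pointwise. Take $L^2$-norms and integrate in $t$. □

**Proof of Lemma 3.3** Call a curve $\xi$ on a compact interval a *$\varrho$-arc* if, after affine reparametrization to $[0,1]$, $|\xi^{(i)}|\le\varrho$ for $1\le i\le m$. We first show:

(∗) *Let $\xi:[0,1]\to\mathbf R^n$ satisfy $|\xi^{(m)}|\le\Lambda\varrho$ with $\Lambda\ge1$, and let $D$ be a ball of radius $\varrho$. Then $\xi^{-1}(D)$ is covered by at most $C_m\Lambda^{1/m}$ intervals on which $\xi$ is a $\varrho$-arc.*

Divide $[0,1]$ into $\lceil\Lambda^{1/m}\rceil$ equal parts. After reparametrization $|\xi^{(m)}|\le\varrho$ on each part, so $\xi$ differs by at most $\varrho$ from a polynomial $\pi$ of degree below $m$. If $x_0$ is the center of $D$, the set $\{|\pi-x_0|\le2\varrho\}$ contains $\xi^{-1}(D)$ and consists of at most $2m$ intervals. On each of these, reparametrized again, $|\xi-x_0|\le3\varrho$ and $|\xi^{(m)}|\le\varrho$. The intermediate derivatives are then at most $C_m\varrho$, and one more subdivision proves (∗).

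Let $L$ bound $|DX|$ for $|v-u^0|_{C^2}\le1$. Take $m\ge\max(2L,1)/\sigma$, and then $t_0$ with $2eC_m\le e^{\sigma t_0/2}$. By the chain rule there is $\varrho\in(0,1]$ such that every $\varrho$-arc on $[0,1]$ satisfies

$$|(\phi_{t_0}\circ\xi)^{(m)}|\le e^{Lt_0}\varrho+C\varrho^2\le2e^{Lt_0}\varrho .$$

Let $\xi$ be a segment crossing the fixed cube parallel to an axis, and let $D_1,\dots,D_K$ be balls of radius $\varrho$. Apply (∗) $K$ times. The parameters at which $\phi_{it_0}\circ\xi\in D_i$ for all $i\le K$ are then covered by at most $C(2C_me^{Lt_0/m})^K$ intervals on which $\phi_{Kt_0}\circ\xi$ is a $\varrho$-arc.

Few sequences $(D_i)$ are needed. Fix finitely many balls of radius $\varrho$ whose concentric halves cover the cube. Along a trajectory, keep $D_i=D_{i-1}$ as long as this ball contains the point at time $it_0$. Otherwise choose a ball whose half contains it. Between two choices the trajectory travels at least $\varrho/2$.

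Now $\int|\dot x|^2dt\le\max b\cdot\operatorname{osc}v$, so the length of a trajectory up to time $t$ is at most $C\sqrt t$. There are thus at most $C\sqrt K$ changes, and at most $(CK)^{C\sqrt K}\le Ce^K$ sequences occur.

It follows that for every $t\ge0$ the curve $\phi_t\circ\xi$ is covered by at most $Ce^{\sigma t}$ $C$-arcs. By (∗) with $\varrho=r$ and $\Lambda=C/r$, each of them has length at most $Cr^{1-1/m}$ in $D$, counted with multiplicity. Integration over all parallel segments, in each coordinate direction, proves the lemma. □

**Proof of Lemma 3.4** We have $|\dot d-Bd|\le\varepsilon|d|$. In the cone $|d''|\le\vartheta|d'|$, the logarithmic derivative of $|d'|$ is at least $\omega_p-2\varepsilon$. On its boundary that of $|d''|$ is at most $-1+2\varepsilon/\vartheta$, which is smaller. This gives (i).

By (i), the map in (ii) multiplies distances by at least $e^{(\omega_p-2\varepsilon)t}$. It is therefore an injective and proper local diffeomorphism, hence onto. Moreover $D\psi_t(\mathbf R^p\times\{0\})$ is the graph of a matrix of norm at most $1$. So the derivative of the map solves a linear equation in $\mathbf R^p$ whose matrix is within $2\varepsilon$ of $\operatorname{diag}(\omega_1,\dots,\omega_p)$. Liouville's formula completes the proof. □

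**Proof of Proposition 3.1**

(i) *Preparations.* The number $\sigma$ is fixed in (ii) or (iii). After that $m$ is taken large and $\mathcal U$ small. Put

$$T=(1-3\sigma)\log\lambda,\qquad M=\lambda^{2-2\sigma}.$$

We shall first find $k_1$ with

$$|k_1|_{H^m}\le CM^m\lambda^n,\qquad |\operatorname{div}(k_1X)-g|_{L^2}\le C\lambda^{-4\sigma}. \tag{3.6}$$

Since $W^{n,1}\subset L^\infty$, (3.1) gives $|g|_{H^i}\le C\lambda^{i+n}$ for $i\le m$. By Lemma 3.2, $R_Tg$ satisfies the first bound in (3.6).

Take a smooth partition of unity at scale $1/\lambda$, subordinate to balls $D_j$ of radius $1/\lambda$ with bounded overlap, and decompose $g=\sum g_j$ accordingly. The scaled embedding $W^{n,1}\subset L^\infty$, applied to the extension of $g$, yields

$$\sum_jc_j\le C\sum_{i\le n+1}\lambda^{n-i}|g|_{W^{i,1}}\le C\lambda^n,\qquad c_j:=|g_j|_\infty+\lambda^{-1}|\nabla g_j|_\infty. \tag{3.7}$$

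Let $I_M$ denote extension followed by convolution, at scale $1/M$, with a Schwartz function whose Fourier transform equals $1$ near the origin. For $0\le i\le j$,

$$|I_My|_{H^j}\le CM^{j-i}|y|_{H^i},\qquad|y-I_My|_{H^i}\le CM^{i-j}|y|_{H^j}.$$

Estimating $y-I_My$ in $L^1$ and in $L^\infty$ also gives

$$|y-I_My|_{L^2}^2\le CM^{-1}|y|_\infty|y|_{W^{1,1}}. \tag{3.8}$$

(ii) *Proof of (3.6) under (H1).* Since $\kappa>n-1$, we can choose $\sigma$ with $(\kappa-\sigma)(1-3\sigma)\ge n-1+6\sigma$. We have

$$\nabla S_tg_j=J_t\,D\phi_t^{\top}(\nabla g_j)\circ\phi_t+(S_tg_j)\nabla\log J_t,\qquad|\nabla\log J_t|\le C\int_0^t|D\phi_\tau|\,d\tau .$$

Apply Lemma 3.3 to $D_j$ in the first term, and to finitely many unit balls covering $\bar\Omega$ in the second. With Lemma 3.2 this gives

$$|S_tg_j|_\infty\le Cc_je^{-\kappa t},\qquad|S_tg_j|_{W^{1,1}}\le Cc_j\lambda^\sigma e^{-(\kappa-\sigma)t}.$$

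By (3.7) and (3.8),

$$|(I-I_M)S_tg|_{L^2}\le C\lambda^{n-1+2\sigma}e^{-(\kappa-\sigma)t}. \tag{3.9}$$

Define

$$k_1=R_Tg+\sum_{i\ge0}R_1I_MS_{T+i}\,g .$$

The series has $H^m$-norm at most $CM^m\sum_i|S_{T+i}g|_{L^2}\le CM^m\lambda^n$. From (3.3) and $S_Tg=\sum_i(I-S_1)S_{T+i}g$ we obtain

$$\operatorname{div}(k_1X)-g=-\sum_{i\ge0}(I-S_1)(I-I_M)S_{T+i}\,g .$$

Now (3.9) and the choice of $\sigma$ give (3.6).

(iii) *Proof of (3.6) under (H2).* We first solve the equation near the maxima. Let $W$ be a union of small open balls centered at the maxima, and let $W'$ be the union of the doubled balls. For $v$ near $u^0$ both sets are forward invariant, a trajectory spends a bounded time in $W'\setminus W$, and the symmetric part of $DX$ is at most $-c$ on $W'$.

The induction in the proof of Lemma 3.2 now gives $|D^i\phi_t|\le Ce^{-ct}$ and $|D^i\log J_t|\le C$ on $W'$ for $1\le i\le m$. Hence $|D^iS_tg|\le C\sum_{j\le i}S_t|D^jg|$ there. A change of variables and the bound on the time spent in $W'\setminus W$ show that

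$$\int_0^\infty\!\!\int_{W'\setminus W}S_t|y|\,dx\,dt\le C|y|_{L^1}.$$

Thus $R_\infty$ is bounded from $H^m$ to $H^m(W')$, and from $W^{i,1}$ to $W^{i,1}(W'\setminus\bar W)$ for $i\le m$. Take $\chi\in C_c^\infty(W')$ with $\chi=1$ near $\bar W$, and put

$$k_0=\chi R_\infty g,\qquad\tilde g=g-\operatorname{div}(k_0X)=(1-\chi)g-(R_\infty g)\,X\cdot\nabla\chi .$$

Then $\tilde g=0$ on $W$, $|k_0|_{H^m}+|\tilde g|_{H^m}\le C\lambda^{m+n}$, and (3.7) holds for the pieces $\tilde g_j$ of $\tilde g$. The function $k_1=k_0+R_T\tilde g$ satisfies the first bound in (3.6), and $\operatorname{div}(k_1X)-g=-S_T\tilde g$.

By (3.5) and $\Theta<0$, we can choose $\sigma$ so that at every saddle

$$2n-p+(2\operatorname{tr}B-\omega'+4n\sigma)(1-3\sigma)\le-8\sigma. \tag{3.10}$$

Around the saddles take disjoint open balls on which Lemma 3.4 applies with $\vartheta=1$ and $\varepsilon\le\sigma$. We claim that there is $T_0$ with the following property for all $v$ near $u^0$: if $x\in\bar\Omega$, $T\ge2T_0$ and $\phi_T(x)\notin W$, then $\phi_t(x)$ stays in one of these balls for $T_0\le t\le T-T_0$.

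Otherwise there would be $v_i\to u^0$ in $C^2$ and corresponding trajectories on $[-i,i]$ in $\bar\Omega\setminus W$ which at time $0$ lie outside all the balls. A subsequence would converge to a nonconstant complete trajectory of $b\nabla u^0$ in $\bar\Omega\setminus W$. Its limits as $t\to\pm\infty$ would be two saddles, contrary to (H2).

If $T\le2T_0$, then $\lambda$ is bounded and (3.6) is clear. Otherwise consider the points $x$ with $S_T\tilde g_j(x)\ne0$ which belong, in the above sense, to a given saddle. For them $J_T(x)\le Ce^{(\operatorname{tr}B+n\sigma)T}$. Moreover $\psi_{T-2T_0}(\phi_{T_0}(x))$ lies in $\phi_{T_0}^{-1}(D_j)$, a set of diameter at most $C/\lambda$. By Lemma 3.4(ii) and Fubini's theorem, these points have measure at most $C\lambda^{-p}e^{-(\omega'-2n\sigma)T}$. With (3.7) and (3.10),

$$|S_T\tilde g|_{L^2}^2\le\Big(\sum_j|S_T\tilde g_j|_{L^2}\Big)^2\le C\max_{\text{saddles}}\lambda^{2n-p}e^{(2\operatorname{tr}B-\omega'+4n\sigma)T}\le C\lambda^{-8\sigma}.$$

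If there is no saddle, then $S_T\tilde g=0$. This proves (3.6).

(iv) *Moving the residual to high frequencies.* Put $\zeta=g-\operatorname{div}(k_1X)$. Let $\Pi$ be the orthogonal projection in $L^2$ onto the Dirichlet eigenfunctions of $-\Delta$ with eigenvalues at most $M^2$. Fix $t_1$ such that $S_{t_1}$ has norm at most $\frac12$ on $L^2$, and define

$$y=(I-S_{t_1}\Pi)^{-1}\zeta,\qquad k_2=R_{t_1}\Pi y .$$

Then $|y|_{L^2}\le C\lambda^{-4\sigma}$, and $|k_2|_{H^m}\le C|\Pi y|_{H^m}\le CM^m$. By (3.3), $\operatorname{div}(k_2X)=\zeta-(I-\Pi)y$. Hence $k_3=b(k_1+k_2)$ satisfies

$$|\Delta^{-1}(\operatorname{div}(k_3\nabla v)-g)|_Z=|\Delta^{-1}(I-\Pi)y|_Z\le CM^{\ell-2}\lambda^{-4\sigma}\le C\lambda^{2\ell-4}.$$

Finally let $M_1=\lambda^{2-\sigma}$ and $k=I_{M_1}k_3$. Since $\sigma m\ge n+6$,

$$|k-k_3|_{H^1}\le CM_1\lambda^{n-\sigma m}\le C\lambda^{-4},\qquad|k|_{H^s}\le CM_1^s\lambda^{n-\sigma m}\le CM_1^s .$$

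This gives (3.2). □

## 4. Stability without Attainability

In this section we assume (H1) or (H2) and $s\ge s_0:=m+n+3$, with $m$ from Proposition 3.1. The next result expresses that $V$ is convex up to second order near $u^0$.

**Proposition 4.1** *There are $\delta_0>0$ and $C$ such that for all $a_1,a_2\in Q_{ad}$ with $|u_i-u^0|_Z\le\delta_0$ there exists $a_*\in Q_{ad}$ with*

$$|a_*-\bar a|_{H^s}\le\frac{|h|_{H^s}^2}{40\gamma},\qquad|u(a_*)-\bar u|_Z\le C|w|_Z^2, \tag{4.1}$$

$$N(a_*)\le\tfrac12\big(N(a_1)+N(a_2)\big)-\tfrac18|h|_{H^s}^2+C|w|_Z^2. \tag{4.2}$$

**Proof of Proposition 4.1** By (2.4) and interpolation we can choose $\delta_0$ so small that $\bar u\in\mathcal U$ and $\bar a\ge\frac12(\nu+\min a^0)$. We may assume $h\ne0$. Put

$$\rho=|h|_{H^s}\le2\gamma,\qquad\eta=|w|_Z,\qquad\lambda=(\rho/\eta)^{1/(s+1-\ell)},$$

and let $\lambda_0\ge1$ be a constant to be fixed.

Suppose first that $\lambda\ge\lambda_0$. Then (2.4) and interpolation give

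$$|w|_{H^i}\le C\eta\lambda^{i-\ell}\ \ (1\le i\le s+1),\qquad|h|_{H^i}\le C\eta\lambda^{i+2-\ell}\ \ (0\le i\le s).$$

By the Leibniz rule and the Cauchy–Schwarz inequality,

$$|g|_{W^{i,1}}\le C\sum_{j\le i+1}|h|_{H^j}|w|_{H^{i+2-j}}\le C\eta^2\lambda^{4-2\ell}\lambda^i\qquad(i\le m+n).$$

Apply Proposition 3.1 with $v=\bar u$ to the corresponding multiple of $g$. We obtain $k$ with

$$|k|_{H^s}\le C\eta^2\lambda^{4-2\ell+(2-\sigma)s}=C\rho^2\lambda^{2-\sigma s}\le C\rho^2/\lambda_0,\qquad|\Delta^{-1}(\operatorname{div}(k\nabla\bar u)-g)|_Z\le C\eta^2 .$$

Fix $\lambda_0$ so large that $|k|_{H^s}\le\rho^2/(40\gamma)$ and $\bar a+k\ge\nu$. If $\lambda<\lambda_0$, then $|g|_{L^2}\le C\rho^2\le C\eta^2$, and $k=0$ has the same properties.

Let $a_*=\bar a+k$. For $q=N$ and for $q=|\cdot|_{H^s}^2$ the parallelogram law gives

$$q(a_*)\le q(\bar a)+2\gamma|k|_{H^s}+|k|^2_{H^s}\le\tfrac12\big(q(a_1)+q(a_2)\big)-\tfrac14q(h)+\tfrac1{16}\rho^2 .$$

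The second choice of $q$ shows $a_*\in Q_{ad}$, and (4.1) follows from (2.5) and (2.2). By (2.4) and interpolation, $|h|_{L^2}^2\le\frac14\rho^2+C\eta^2$. Thus $N(h)\ge\frac34\rho^2-C\eta^2$, and the first choice of $q$ gives (4.2). □

**Proof of Theorem 2.2** Let $3\delta\le\delta_0$, and let $z,\tilde z,\beta$ be as in Definition 2.1. Then $F(a^0)\le2\delta^2$, and $F(a)\le4\delta^2$ implies $|u(a)-u^0|_Z\le3\delta$.

Let $a_1,a_2$ have states within $3\delta$ of $u^0$. Then $|\bar u-z|_Z\le4\delta$ and $|w|_Z\le6\delta$. By (4.1) and the parallelogram law,

$$|u(a_*)-z|_Z^2\le\tfrac12\big(|u_1-z|_Z^2+|u_2-z|_Z^2\big)-\big(\tfrac14-C\delta\big)|w|_Z^2 .$$

Adding $\beta$ times (4.2), we find for small $\delta$

$$F(a_*)\le\tfrac12\big(F(a_1)+F(a_2)\big)-\tfrac18\big(|w|_Z^2+\beta|h|_{H^s}^2\big). \tag{4.3}$$

If $a_1$ is a solution, then $F(a_1)\le F(a_*)$, and so

$$F(a_2)-F(a_1)\ge\tfrac14\big(|w|_Z^2+\beta|h|_{H^s}^2\big). \tag{4.4}$$

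Since $a\mapsto u(a)$ is injective, (i) follows.

Take $a_1=a_z^\beta$ and $a_2=a_{\tilde z}^\beta$, and add (4.4) to the corresponding inequality for $\tilde z$. The result is

$$\tfrac12\big(|w|_Z^2+\beta|h|_{H^s}^2\big)\le2(\tilde z-z,w)_Z ,$$

which implies (iii).

To prove (ii), let $a\ne a_z^\beta$ satisfy $F(a)\le4\delta^2$, and put $d=F(a)-F(a_z^\beta)>0$. Let $a^{(0)}=a_z^\beta$, and let $a^{(i+1)}$ be the element $a_*$ belonging to the pair $a,a^{(i)}$. By (4.3) and induction, $F(a^{(i)})\le F(a)-2^{-i}d$, so the sequence is well defined. By (4.1), $\rho_i=|a^{(i)}-a|_{H^s}$ satisfies

$$\rho_{i+1}\le\tfrac12\rho_i\Big(1+\frac{\rho_i}{20\gamma}\Big)\le0.55\,\rho_i .$$

The product of the factors in parentheses converges, and hence $\rho_i\le C2^{-i}$. As $F$ is Fréchet differentiable,

$$F'(a)(a^{(i)}-a)\le-2^{-i}d+o(2^{-i})<0$$

for large $i$. Thus $a$ is not stationary. □

## 5. Nonuniqueness Caused by a Saddle Point

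We turn to Theorem 2.3. Place the critical point at the origin. Since $\Theta\ge0$ we have $\mu_1>0$, so it is a saddle. We use $B,p,\omega'$ as in section 3 and write $e_i$ for the coordinate vectors. Let $\Gamma$ be the fundamental solution of $-\Delta$. For $H\in C_c^\infty(\mathbf R^n)$ put

$$E[H]=\frac{\mu_1}{a^0(0)}\ \Gamma*\operatorname{div}\big(H(y)By\big).$$

**Lemma 5.1** *Suppose that $(P)_z$ has a unique solution for all $z$ near $u^0$. Then for all $a_1,a_2\in Q_{ad}$ with states near $u^0$ there is $a_*\in Q_{ad}$ with $|u(a_*)-\bar u|_Z\le C|w|_Z^2$.*

**Lemma 5.2** *Let $a_\lambda\ge\nu$ be smooth coefficients with $a_\lambda(y/\lambda)\to a^0(0)$ in $C^\infty_{loc}(\mathbf R^n)$ as $\lambda\to\infty$. Write*

$$A(a_\lambda)^{-1}\operatorname{div}\big(H(\lambda x)\nabla u^0\big)=\lambda^{-2}E_\lambda(\lambda x).$$

*Then $\nabla E_\lambda\to\nabla E[H]$ in $C^\infty_{loc}(\mathbf R^n)$.*

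**Proof of Lemma 5.1** The projection onto $V$ is single-valued near $u^0$, and it is continuous there because $V$ is compact. By [PRT, Theorem 1.3], a closed subset of a Hilbert space with this property is prox-regular at $u^0$. This gives a constant $C$ such that

$$(z-x,\,y-x)_Z\le C|z-x|_Z|y-x|_Z^2$$

whenever $x,y\in V$ are near $u^0$ and $x$ is a point of $V$ nearest to $z$. Take $z=\bar u$ and write $x=u(a_*)$. Then $|u_i-x|_Z\le|w|_Z$. Averaging the inequality over $y=u_1,u_2$ gives the claim. □

**Proof of Lemma 5.2** On $\lambda\Omega$ we have

$$-\operatorname{div}\big(a_\lambda(y/\lambda)\nabla E_\lambda\big)=\operatorname{div}\big(H(y)\,\lambda(\nabla u^0)(y/\lambda)\big),$$

and $\lambda(\nabla u^0)(y/\lambda)\to\mu_1By$. The energy estimate bounds $\nabla E_\lambda$, extended by zero, in $L^2(\mathbf R^n)$. Any weak limit differs from $\nabla E[H]$ by a square integrable field without curl and divergence, and such a field vanishes. Interior regularity gives convergence in $C^\infty_{loc}$. □

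**Proof of Theorem 2.3**

(i) *Reduction to $\Theta>0$.* For $H$ supported away from the origin, $D^2E[H](0)$ is a fixed nonzero multiple of $\int H\,(By\cdot\nabla)D^2\Gamma\,dy$. These matrices fill the space of trace-free symmetric matrices. Indeed, let $Q$ be trace-free, symmetric and orthogonal to all of them. Then $y\cdot Qy/|y|^{n+2}$ is constant along the curves $e^{tB}y$, $y\ne0$. It tends to zero along them if $y_1\ne0$, so $Q=0$.

Choose $H$ with $D^2E[H](0)=Q_0:=\operatorname{diag}(1,0,\dots,0,-1)$, and put $a_t=a^0+tH(\lambda x)$. Apply Lemma 5.2 with $a_\lambda=a^0$. At the origin, $\partial_tu(a_t)|_{t=0}$ has gradient $O(1/\lambda)$ and Hessian $Q_0+o(1)$ as $\lambda\to\infty$. By the implicit function theorem, $u(a_t)$ has a nondegenerate critical point with Hessian

$$D^2u^0(0)+t\big(Q_0+o(1)\big)+O_\lambda(t^2).$$

Adding $tQ_0$ raises $2\mu_1$ by $2t$ and lowers none of the sums $\mu_1+\mu_i$. Moreover $\Theta$ is a Lipschitz function of the Hessian. So for a fixed large $\lambda$ and all small $t>0$, the new critical point has $\Theta>0$. Since $a_t$ satisfies (2.1) and $u(a_t)\to u^0$, it suffices to treat the case $\Theta>0$.

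From now on let $\Theta>0$, and assume for contradiction that the hypothesis of Lemma 5.1 holds.

(ii) *Choice of a profile.* Let $q(y)=y\cdot By$. Fix $\vartheta_0\in(0,\frac14)$ such that $|q-1|<\frac14$ on $D_0=\{|y-e_1|\le\vartheta_0\}$. For $H$ supported in $D_0$ define

$$G=\tfrac14\operatorname{div}(H\nabla E[H]),\qquad P(y)=\int_0^{\log4}e^{t\operatorname{tr}B}\,G(e^{tB}y)\,dt .$$

We claim that $H$ can be chosen with $P(e_1/2)\ne0$.

The kernel $By\cdot(\nabla\partial_2\Gamma)(e_1-y)$ is nonzero at $y=e_1-\tau(e_1+e_2)$ for small $\tau>0$, because its leading term is $\partial_1\partial_2\Gamma(\tau(e_1+e_2))$. Hence there is $H_2$, supported in $D_0$ and away from the $y_1$-axis, with $\partial_2E[H_2](e_1)\ne0$. Let $H_1=y_2\chi$, where $\chi\ge0$ is a bump function concentrated near $e_1$ with $\chi(e_1)>0$. Since $E[H_2]$ is harmonic near the axis, the choice $H=H_1\pm H_2$ gives

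$$4G=\operatorname{div}(H_1\nabla E[H_1])\pm\chi\,\partial_2E[H_2]\qquad\text{on the }y_1\text{-axis}.$$

The last term contributes a nonzero amount to $P(e_1/2)$, so one of the two signs proves the claim.

After multiplying $H$ by a small constant we have $|a^0|_{H^s}+|H|_{H^s(\mathbf R^n)}\le\gamma$. Fix $\vartheta\in(0,\frac12)$ such that

$$P(y)\ne0,\quad q(y)<\tfrac12,\quad q(e^{B\log4}y)>2\qquad\text{for }|y-e_1/2|\le3\vartheta. \tag{5.1}$$

By (3.5) and $\omega_p>-1$, we can choose $\sigma\in(0,1)$ and then $\varepsilon>0$ so small that

$$(2\varepsilon-\omega_p)(1+\sigma)<1<(1-2\varepsilon)(1+\sigma), \tag{5.2}$$

$$2n-p+(2\operatorname{tr}B-\omega'-4n\varepsilon)(1+\sigma)>4\sigma, \tag{5.3}$$

and that Lemma 3.4 applies with the apertures $\vartheta$ and $1$. Below, $\lambda\to\infty$ and all constants are independent of $\lambda$.

(iii) *The transport solution is close to a smooth function.* Put $a_1=a^0$ and $a_2=a^0+h$, where $h=\lambda^{n/2-s}H(\lambda x)$. Then $a_2\in Q_{ad}$ for large $\lambda$. By (2.3) and Lemma 5.2,

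$$g=\lambda^{n-2s}G_\lambda(\lambda x),\qquad\operatorname{supp}G_\lambda\subset D_0,\qquad G_\lambda\to G\ \text{ in }C^\infty. \tag{5.4}$$

We have $|h\nabla u^0|_{L^2}\le C\lambda^{-s-1}$. The inequalities of Hölder and Sobolev give $|\nabla\varphi|_{L^2(D_0/\lambda)}\le C\lambda^{\sigma-1}|\varphi|_{H^2}$. Using (2.2), (2.3) and, for $\ell=0$, duality, we obtain

$$\eta:=|w|_Z\le C\lambda^{-(s+2-\ell)+\sigma},\qquad|w|_{C^2}\le C|h|_{H^{n+2}}\le C\lambda^{n+2-s}.$$

Let $a_*=\bar a+k$ be given by Lemma 5.1, so that $|k|_{H^s}\le2\gamma$. Put $\zeta_*=\operatorname{div}(k\nabla\bar u)-g$. By (2.5) and interpolation between $Z$ and $H^{s+1}$,

$$|\zeta_*|_{H^{\ell-2}}\le C\eta^2,\qquad|\zeta_*|_{L^2}\le C\eta^{2(s-1)/(s+1-\ell)}\le C\lambda^{2-2s}.$$

Lemma 2.7 with $a=a^0$ and $v=\bar u$ gives $|k|_{L^2}\le C\lambda^{n-2s}$. Since $s\ge2n+6$, it follows that $|k\nabla w|_{L^2}\le C\lambda^{-2s-4}$. As $\bar u=u^0+w/2$, we arrive at

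$$\operatorname{div}(k\nabla u^0)=g+\zeta,\qquad|\zeta|_{H^{\ell-2}}\le C\lambda^{-2(s+2-\ell)+2\sigma}. \tag{5.5}$$

Now use $X,\phi_t,S_t,R_t$ as in section 3, with $v=u^0$ and $b=a^0/(a^0(0)\mu_1)$. Then $DX(0)=B$ and $\operatorname{div}X\le-c$ on $\bar\Omega$, so $S_t$ decays exponentially on $L^2$. For $0\le t\le1$, $S_t$ is bounded on $H^s$. It is also bounded on $H^{\ell-2}$, because its adjoint $\varphi\mapsto\varphi\circ\phi_{-t}$, with $\varphi$ extended by zero, is bounded on $H_0^{2-\ell}$.

With $\tilde k=k/b$, (3.3) gives $R_1\zeta=(I-S_1)\tilde k-R_1g$. The right side is bounded in $H^s$. Interpolating with (5.5) between $H^{\ell-2}$ and $H^s$, we find $|R_1\zeta|_{L^2}\le C\lambda^{-2s+2\sigma}$. Since $\tilde k=R_\infty g+\sum_{i\ge0}S_iR_1\zeta$, we conclude that

$$|\tilde k|_{H^s}\le C,\qquad|\tilde k-R_\infty g|_{L^2}\le C\lambda^{-2s+2\sigma}. \tag{5.6}$$

(iv) *A thin set on which $R_\infty g$ is large.* Take a small ball $U=\{|x|\le r\}\subset\Omega$ on which $X$ agrees with a field $Y$ as in Lemma 3.4. Split $x=x_++x_-$ according to the signs of the eigenvalues of $B$. In $U$ we have $\frac d{dt}(|x_+|-|x_-|)\ge c|x|$ along trajectories. So $\int|x(t)|\,dt\le Cr$ along every trajectory segment in $U$.

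The difference $d$ of two such segments $x,\tilde x$ satisfies $|\dot d-Bd|\le C(|x|+|\tilde x|)|d|$. Since $B\le I$, Gronwall's inequality gives, for small $r$,

$$|e^{-t}d(t)-e^{t(B-I)}d(0)|\le\tfrac12\vartheta_0|d(0)| \tag{5.7}$$

as long as both stay in $U$. Fix such an $r$ and put

$$T=(1+\sigma)\log\lambda,\qquad\Sigma=\big\{x:\ |x''|\le r/8,\ \ |\lambda\,\psi_T(x)'-e_1/2|\le\vartheta\big\}.$$

By Lemma 3.4(ii),

$$\operatorname{meas}\Sigma\ge c\lambda^{-p}e^{-(\omega'+2n\varepsilon)T}. \tag{5.8}$$

For $x\in\Sigma$ let $x(t)=\psi_t(x)$. Let $\tilde x(t)$ be the trajectory of $Y$ with $\tilde x''(0)=x''$ and $\tilde x'(T)=0$. Compare it with the zero trajectory by Lemma 3.4(i). Either $\tilde x\equiv0$, or $|\tilde x'|<|\tilde x''|$ on $[0,T]$. Since $\omega_i\le-1$ for $i>p$, in both cases

$$|\tilde x(t)|\le\tfrac r4e^{-(1-2\varepsilon)t}\qquad(0\le t\le T).$$

By (5.2), $\tilde x(T)=o(1/\lambda)$.

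The difference $x(t)-\tilde x(t)$ lies in the cone of aperture $\vartheta$, and its length is at most $2\lambda^{-1}e^{(2\varepsilon-\omega_p)(T-t)}$. By (5.2) this tends to zero uniformly on $[0,T]$. Hence for large $\lambda$ we have $|x(t)|\le r/2$ and $x(t)=\phi_t(x)$ on $[0,T]$, and $y=\lambda x(T)$ satisfies $|y-e_1/2|\le3\vartheta$.

The function $u^0$ increases along trajectories, and

$$u^0(x)-u^0(0)=\tfrac12\mu_1q(x)+O(|x|^3). \tag{5.9}$$

By (5.1) and the choice of $D_0$, the trajectory of $x$ can therefore meet $\operatorname{supp}g$ only for $T\le t\le T+\log4$. On this interval the rescaled flow converges to the linear one. With (5.4) we obtain, uniformly on $\Sigma$,

$$R_\infty g(x)=-\lambda^{n-2s}J_T(x)\big(P(y)+o(1)\big),\qquad J_T(x)\ge e^{(\operatorname{tr}B-n\varepsilon)T}.$$

Together with (5.1), (5.8) and (5.3) this shows

$$\lambda^{2s-2\sigma}|R_\infty g|_{L^2(\Sigma)}\to\infty. \tag{5.10}$$

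(v) *$R_\infty g$ vanishes on nearby translates of $\Sigma$.* Let $x\in\Sigma$ and $\lambda^{-2}\le\tau\le s\lambda^{-2}$, and put $\hat x(t)=\phi_t(x-\tau e_1)$. Then $\lambda^{\sigma-1}\le\tau e^T\le s\lambda^{\sigma-1}$. By (5.7), $\hat x$ stays in $U$ up to time $T$. Since $x(T)=O(1/\lambda)$, (5.7) also gives

$$\hat x(T)\in-\tau e^TD_0 \tag{5.11}$$

for large $\lambda$. By (5.9), $u^0(\hat x(T))$ exceeds all values of $u^0$ on $\operatorname{supp}g$. So $\hat x$ does not meet this set at times $t\ge T$.

Suppose that $\hat x(t_1)\in D_0/\lambda$ for some $t_1<T$. Apply (5.7) on $[t_1,T]$ to $\hat x$ and the zero trajectory. The first coordinate of $\hat x(T)$ is then positive, contrary to (5.11). Thus $R_\infty g(x-\tau e_1)=0$.

(vi) *Conclusion.* Consider the difference operator

$$\mathcal Dy(x)=\sum_{i=0}^s(-1)^i\binom si\,y(x-i\lambda^{-2}e_1).$$

It satisfies $|\mathcal Dy|_{L^2(\Sigma)}\le C\lambda^{-2s}|y|_{H^s}$ and $|\mathcal Dy|_{L^2(\Sigma)}\le2^s|y|_{L^2}$. By (v), $\mathcal DR_\infty g=R_\infty g$ on $\Sigma$. Hence (5.6) gives

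$$|R_\infty g|_{L^2(\Sigma)}\le|\mathcal D\tilde k|_{L^2(\Sigma)}+2^s|\tilde k-R_\infty g|_{L^2}\le C\lambda^{-2s+2\sigma}.$$

This contradicts (5.10), and Theorem 2.3 is proved. □
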